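# Optimal Auctioning and Ordering with Leadtimes and Buyers Who Can Wait

Claude

*Autonomous unpublished manuscript*

A firm auctions a replenishable good to randomly arriving buyers with independent private values and maximizes its discounted profit. Van Ryzin and Vulcano (2004) found the optimal mechanism when orders arrive instantly and each buyer is present for one period. We remove both restrictions. Orders take any fixed number of periods to arrive, and ordering and holding costs are convex. A buyer's arrival date is private. He may wait indefinitely, while his value shrinks by a known common factor $\beta\in[0,1]$ per period.

We show that the firm should keep a book of binding bids, fill them in order subject to thresholds, and let the book drive its orders. With second-price payments, bidding one's value on arrival is optimal for every realization of the rival bids, and the firm earns as much as if it could observe arrivals. This requires one inequality on virtual values. The inequality is automatic for $\beta=0$ and $\beta=1$, and it holds for all $\beta$ under an increasing generalized failure rate. Whenever it fails, there is a market in which private arrival dates strictly reduce the optimal profit. With zero leadtime, stationary demand and a linear ordering cost, a fixed reserve remains optimal in steady state, but the basestock level depends on the book.

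*Subject classifications:* optimal auction; strategic buyers; leadtimes; dynamic programming; inventory control; submodularity.

## Introduction

Van Ryzin and Vulcano (2004) asked how a firm that can reorder its product should sell it. They showed that, in steady state, it should hold a standard auction with a fixed reserve price and restore a fixed stock level afterwards. They also pointed out what their model leaves out (their §1.2.2): deliveries take no time, every auction is followed by a chance to order, and buyers neither time their purchases nor compete again after losing.

These features interact. If a losing bidder remains available, the firm can order on his behalf, and if delivery is slow it must do so well in advance. A bid then changes future supply, and future supply changes who is served today. A buyer might therefore gain by staying hidden until the firm has stocked up.

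In this paper we find an optimal mechanism for a model with all of these features. Buyers arrive at private dates and share a known rate of value decay. Costs are convex, the leadtime is arbitrary, and ordering may be restricted to certain periods. We first characterize the best policy of a firm that observes arrivals. We then prove that, under this policy, postponing or weakening a bid never brings its delivery date forward, on any sample path. Under a condition on virtual values, this gives a truthful auction that is optimal among all mechanisms. The condition cannot be weakened. The allocation rule and second-price auction of van Ryzin and Vulcano are the special case of zero leadtime and complete impatience.

### Literature Review

Vulcano et al. (2002) designed optimal auctions for a fixed stock and one-period buyers, and van Ryzin and Vulcano (2004) added replenishment. Huh and Janakiraman (2008) added a fixed ordering cost and proved that $(s,S)$ policies are optimal, again with zero leadtime. We do not treat fixed costs.

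The closest work on buyers who wait is Board and Skrzypacz (2016). Their buyers are those of our case $\beta=1$, but their seller has a fixed stock. The optimal cutoffs then depend only on time and remaining inventory, so a waiting buyer does not move them. With replenishment, his bid also affects the orders. Gershkov et al. (2018) study a fixed stock when arrivals reveal information about demand. Pai and Vohra (2013) and Mierendorff (2016) study private deadlines, and Correa et al. (2024) a continuum of buyers. Che and Choi (2025) allow both buyers and goods to queue, but their supply is an exogenous Poisson stream. Chen and Shi (2019) combine ordering with forward-looking customers who are infinitesimal and arrive at a constant rate, under zero leadtime. To our knowledge, no earlier work gives an optimal mechanism with random arrivals, private arrival dates and ordering subject to a leadtime.

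Our tools come from several sources. The lattice argument is due to Topkis (1978). Its use with cumulative pipeline variables follows Zipkin (2008); see also Li and Yu (2014). Numbering units and pairing them with customers recalls Muharremoglu and Tsitsiklis (2008). The link between monotone allocations and truthful online auctions is in Hajiaghayi et al. (2005), although policies for stochastic allocation problems need not be monotone (Parkes and Duong 2007). Deferred payments, and their replacement by an expected payment, appear in Che and Choi (2025). What is new here is a single lattice for the pipeline and the book of bids, and the proof that it makes the optimal policy monotone in the bidding date.

### Overview

Section 1 presents the model and the main theorems, and §2 proves them. Section 3 extends them to other supply systems. Section 4 compares the optimal mechanism with a constant basestock policy and with a firm that observes arrivals. Section 5 concludes. One proof is in the appendix.

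### Notation

A *book* $B$ is a finite multiset of positive numbers $b_1\ge b_2\ge\cdots$. Zeros are dropped from books, and $b_i=0$ when $i$ exceeds the size of $B$. We write $\|B\|$ for the sum of the entries, $\beta B$ for the book scaled by $\beta$, and $B^k$ for the book without its $k$ largest entries. We set $a^+=\max\{a,0\}$ and $0^0=1$.

The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum. A function $G$, possibly taking the value $+\infty$, is *submodular* if $G(p\vee q)+G(p\wedge q)\le G(p)+G(q)$. A convex function of the difference of two coordinates is submodular, and so is a sum of such functions.

## 1. Optimal Auctions, the Model, and the Main Results

### 1.1. Results from Optimal Auction Theory

Values have a distribution $F$ on $[0,\bar v]$ whose density $f$ is continuous and positive on $(0,\bar v)$. The virtual value is $J(v)=v-(1-F(v))/f(v)$. We do not assume that it is monotone. Let $\bar R$ be the least concave majorant of $q\mapsto qF^{-1}(1-q)$, and define
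$$\varphi(v)=\big[\bar R'(1-F(v))\big]^+ .$$
This is the positive part of the ironed virtual value. It is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(\bar v)=\bar v$. If $J$ is nondecreasing, then $\varphi=J^+$.

We use two facts from Myerson (1981). Let $Q$ take values in $[0,1]$, and suppose that $U(v):=vQ(v)-P(v)\ge vQ(w)-P(w)$ for all $v,w$. First, $Q$ is nondecreasing and
$$U(v)=U(0)+\int_0^vQ(w)\,dw. \tag{1}$$
Second,
$$E[P(v)]\le E[\varphi(v)Q(v)]-U(0), \tag{2}$$
with equality if $Q$ depends on $v$ only through $\varphi(v)$ and vanishes where $\varphi=0$.

### 1.2. An Inventory-Pricing Model with Waiting Buyers

#### 1.2.1. Model and Assumptions

Periods are $t=1,2,\dots$, and everyone discounts money by $\alpha\in(0,1)$. A public *market state* $\omega_t$ follows an exogenous finite Markov chain. In period $t$, a number $N_t$ of buyers arrive. Given the market states, these numbers are independent, and the law of $N_t$ depends only on $\omega_t$ and has a finite mean. Values are independent draws from $F$.

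Each buyer is risk neutral and wants one unit. If he arrives in period $s$ with value $v$, then a unit received in period $\tau\ge s$ is worth $\beta^{\tau-s}v$ at that time. With $\delta=\alpha\beta$, its present value on arrival is $\delta^{\tau-s}v$. We put $\tau=\infty$ if he is never served. Both $s$ and $v$ are private, and $\beta\in[0,1]$ is known.

The leadtime is an integer $L\ge0$. The supply state is $x=(x_0,\dots,x_L)$, where $x_0$ units are on hand and $x_l$ units become available $l$ periods from now. In each period the firm *releases* $k\le x_0$ units, by awarding or freely discarding them, and orders $y\ge0$ units. The next supply state is
$$x'=(x_0-k+x_1,\,x_2,\dots,x_L,\,y),$$
or $x'=x_0-k+y$ if $L=0$.

The firm pays $c_{\omega}(y)+h(x_0')$ in the current period. The ordering cost $c_\omega$ is convex with values in $[0,\infty]$, vanishes at zero, and tends to infinity. The holding cost $h$ is finite, convex and nondecreasing, with $h(0)=0$. Infinite ordering costs represent capacities and periods in which ordering is impossible.

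The firm commits to a *mechanism*: any rules for communication, awards, payments and orders that do not anticipate the future. Buyers may decline to take part, and they play a Bayesian equilibrium.

**Assumption 1.** $\varphi(\beta v)\le\beta\varphi(v)$ for all $v\in[0,\bar v]$.

#### 1.2.2. Discussion of the Model

Assumption 1 holds for every $F$ when $\beta=0$ or $\beta=1$. It holds for every $\beta$ when the generalized failure rate $vf(v)/(1-F(v))$ is nondecreasing, because then $\varphi=J^+$ and $J(v)/v$ is nondecreasing. This class contains all distributions with a nondecreasing hazard rate; see Lariviere (2006).

The model of van Ryzin and Vulcano (2004) has $\beta=0$, $L=0$, one market state, $c(y)=cy$, and strictly increasing $J$. A market state that cycles through the days of the week represents daily auctions with weekly orders.

The auction below accepts one binding bid from each buyer. A losing bid competes again automatically and cannot be withdrawn. The mechanisms with which we compare this auction may allow any form of rebidding.

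### 1.3. Dynamic Programming Formulation

A *control policy* chooses awards, discards and orders, possibly at random, knowing the market states, arrivals and values to date. Its *virtual profit* is
$$\Pi=E\Big[\sum_i\alpha^{s_i-1}\delta^{\tau_i-s_i}\varphi(v_i)-\sum_t\alpha^{t-1}\big(c_{\omega_t}(y_t)+h(x_{0,t+1})\big)\Big].$$
Let $\Pi^*$ be the supremum of $\Pi$.

Now consider an equilibrium of a mechanism and a buyer who arrives in period $s$ with value $v$. Let $Q_s(v)$ be his expectation of $\delta^{\tau-s}$, and let $P_s(v)$ be his expected payments discounted to period $s$. Both are averaged over the buyers of that period. Put $U_s(v)=vQ_s(v)-P_s(v)$.

**Lemma 1.** *The awards and orders of any equilibrium form a control policy. If $\Pi$ is its virtual profit, then the firm's expected profit is at most*
$$\Pi-\sum_s\alpha^{s-1}E[N_s]\,U_s(0)\le\Pi^*.$$
*This holds even if the firm observes arrival dates.*

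*Proof.* Participation is voluntary, so $U_s(0)\ge0$. A buyer can imitate any other value with the same arrival date, so (2) applies to $(Q_s,P_s)$. Multiply it by $\alpha^{s-1}E[N_s]$, sum over $s$, and subtract the costs. ∎

Call $\beta^{t-s}\varphi(v)$ the buyer's *score* in period $t$. The identity
$$\delta^{\tau-s}=1-(1-\delta)\sum_{t=s}^{\tau-1}\delta^{t-s}$$
shows that $\Pi$ equals a finite constant minus an expected discounted *loss*. The loss in a period is the ordering and holding cost plus $1-\delta$ times the sum of the scores left waiting.

It is optimal to serve the highest scores first, and to discard only when no positive score is left. Indeed, fix the numbers released and ordered in each period. By induction on $t$, this rule leaves the fewest waiting scores above every level.

Let $B$ be the book of scores after the current arrivals, and let $A$ be the book of next period's new scores. The minimal loss satisfies
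$$W(\omega,x,B)=\min_{0\le k\le x_0}\Lambda(\omega,x-ke_0,B^k), \tag{3}$$
$$\Lambda(\omega,x,B)=(1-\delta)\|B\|+\min_{y\ge0}\Big\{c_\omega(y)+h(x'_0)+\alpha E\,W(\omega',x',\beta B\cup A)\Big\}. \tag{4}$$
Here $e_0=(1,0,\dots,0)$, and $x'$ in (4) is the successor of $x$ when nothing more is released. Lemma 2 justifies these equations. For $x_0\ge1$, define the threshold
$$r(\omega,x,B)=\sup\big\{b\ge0:\ \Lambda(\omega,x,B\cup\{b\})\le\Lambda(\omega,x-e_0,B)\big\},$$
where $\sup\emptyset=-\infty$.

### 1.4. Main Theorems

**Theorem 1.** *In the model of §1.2, for any $L$ and $\beta$ and without Assumption 1, the following stationary policy attains $\Pi^*$.*

*Step 1 (allocate). For $k=1,\dots,x_0$, release the $k$th unit if*
$$b_k>r\big(\omega,\,x-(k-1)e_0,\,B^k\big),$$
*and stop at the first failure. The unit goes to the $k$th highest score, or is discarded if $b_k=0$.*

*Step 2 (replenish). Order the smallest minimizer in (4) for the remaining stock and book.*

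*The number released, $k^*$, and the number ordered, $y^*$, respond to the state as follows.*

*(a) Adding a score to the book, or raising one, increases each of $k^*$ and $y^*$ by zero or one.*

*(b) Adding a unit to any $x_l$ increases $k^*$ by zero or one and decreases $y^*$ by zero or one.*

*(c) Moving a unit from $x_{l+1}$ to $x_l$ increases each of $k^*$ and $y^*$ by zero or one.*

We implement this policy by the *standing-bid auction*. A buyer may submit one bid $w\in[0,\bar v]$ in a period $u$ of his choice. Until it is filled, the bid has score $\beta^{t-u}\varphi(w)$ in each period $t\ge u$. The firm applies Theorem 1 to the book of submitted bids. Ties go to the earlier bid, and then to the buyer with the higher lottery number, drawn once for each buyer.

Fix the market states, the lottery numbers and the rivals' bids. Let $\tau(u,w)$ be the period in which bid $(u,w)$ would be filled, and put
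$$m_t(u)=\inf\{w:\tau(u,w)\le t\},\qquad \inf\emptyset=\infty.$$
This is the lowest bid that would have been filled by period $t$, and the firm can compute it in period $t$. A winner pays the installment
$$(1-\delta)\,\beta^{t-u}\,m_t(u)\qquad\text{in each period }t\ge\tau(u,w). \tag{5}$$
Other buyers pay nothing. When $\beta=0$, (5) is a single payment equal to the lowest winning bid.

**Theorem 2.** *In the model of §1.2, for any $L$, suppose that Assumption 1 holds.*

*(a) For every realization of the market states, lottery numbers and rival bids, bidding one's value on arrival maximizes one's payoff in the standing-bid auction. This payoff is nonnegative.*

*(b) Under such bidding the firm earns $\Pi^*$. The auction is therefore optimal among all mechanisms, including those that observe arrival dates.*

*(c) Suppose instead that each winner pays, on delivery, the conditional expected present value of (5), computed with future buyers bidding truthfully. Then truthful bidding on arrival is a Bayesian equilibrium, the firm earns $\Pi^*$, and no truthful winner pays more than his current value.*

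The third theorem shows what remains of the basestock, reserve-price-auction policy when only the buyers are changed.

**Theorem 3.** *Suppose that $L=0$, there is one market state, and $c(y)=cy$ with $c>0$. Let $n(B)$ be the number of scores in $B$ above $c$. Let $Z(B)$ be the order placed with no stock and book $B$, and put $z^*=Z(\emptyset)$.*

*(a) Once $x\le z^*+n(B)$, this inequality holds forever. From then on, the policy of Theorem 1 awards $k=\min\{x,n(B)\}$ units to the highest scores and orders up to $Z(B^k)$.*

*(b) $z^*\le Z(B)\le z^*+n(\beta B)$.*

*(c) $Z_{1-\delta}(B)\le Z(B)\le Z_1(B)$. Here $Z_\lambda(B)$ is the largest $z\ge1$ with*
$$\lambda\alpha\,E[(b'_z-c)^+]>(1-\alpha)c+h(z)-h(z-1),$$
*or zero if there is none, and $b'_z$ is the $z$th highest score in $\beta B\cup A$.*

Thus the reserve, measured in scores, is always $c$. For $\beta=0$ the bounds in (c) coincide and do not depend on $B$. If $J$ is also strictly increasing, we recover the second-price auction with reserve $J^{-1}(c)$ and a constant basestock level.

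## 2. Analysis of the Optimal Policy

We first place the pipeline and the book in one lattice and prove Theorem 1. We then use the lattice order to compare a buyer's outcomes under different bidding dates.

### 2.1. Proof of Theorem 1

Number the units in the order in which they will be released. Let $K$ be the number released so far, and define
$$S_l=K+x_0+\dots+x_l,\qquad \zeta(\theta)=K+\#\{i:b_i>\theta\}\quad(\theta\ge0).$$
So $\zeta(\theta)$ is the number of the last unit needed to cover the scores above $\theta$.

The vector $\sigma=(K,S_0,\dots,S_L)$ ranges over $X=\{\sigma\in\mathbb Z^{L+2}:K\le S_0\le\dots\le S_L\}$. The function $\zeta$ is integer-valued, nonincreasing, right-continuous, and eventually equal to $K$. The *labeled states* $\xi=(\sigma,\zeta)$ form a lattice under the pointwise order. Adding one to every label gives a state $\xi+1$ with the same $(x,B)$.

A decision is the next vector $\sigma'$, with $K'=K+k$ and $S'_L=S_L+y$. Its operating cost is
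$$C_\omega(\sigma,\sigma')=c_\omega(S'_L-S_L)+h(S'_0-K')$$
if $K\le K'\le S_0$, $S'_L\ge S_L$, and $S'_l=S_{l+1}$ for $l<L$. Otherwise the cost is infinite. Each term and each constraint is convex in a difference of two labels, so the following properties hold.

- **(C1)** $X$ is a sublattice of an integer grid, invariant under adding $\pm1$ to all coordinates, and $C_\omega:X\times X\to[0,\infty]$ is submodular.
- **(C2)** $C_\omega(\sigma+1,\sigma'+1)=C_\omega(\sigma,\sigma')$, and $C_\omega$ is finite only if $K'\ge K$.
- **(C3)** Each set $\{\sigma':C_\omega(\sigma,\sigma')\le M\}$ with $M<\infty$ is finite. From every $(\omega,\sigma)$, some policy has finite expected discounted operating cost.

Lemmas 2–4 use no other property of the supply system.

Serving the highest scores replaces $\zeta$ by $\zeta\vee K'$. Aging replaces $\zeta$ by $D\zeta$, where $(D\zeta)(\theta)=\zeta(\theta/\beta)$; for $\beta=0$, $D\zeta$ is the constant $\zeta(\infty)$. Arrivals add $a(\theta)$, the number of new scores above $\theta$. Equations (3)–(4) become
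$$W(\omega,\xi)=\min_{\sigma'}G(\omega,\xi,\sigma'),\qquad G=C_\omega(\sigma,\sigma')+\Psi(\omega,\sigma',\zeta\vee K'), \tag{6}$$
$$\Psi(\omega,\sigma,\zeta)=(1-\delta)\int_0^\infty(\zeta(\theta)-K)\,d\theta+\alpha E\,W(\omega',\sigma,D\zeta+a), \tag{7}$$
with $G=\infty$ if $K'<K$.

**Lemma 2.** *The minimal loss $W$ is finite and satisfies (6)–(7), and any measurable choice of minimizers is an optimal policy. For each $\omega$:*

*(i) $W$ is submodular in $\xi$, and $G$ is submodular in $(\xi,\sigma')$;*

*(ii) $W$ is nondecreasing in $\zeta$ for fixed $\sigma$;*

*(iii) $|W(\omega,\sigma,\zeta)-W(\omega,\sigma,\tilde\zeta)|\le\int|\zeta-\tilde\zeta|$.*

*Proof.* Let $W_0=0$, and obtain $\Psi_n$, $G_n$ and $W_{n+1}$ from $W_n$ through (6)–(7). Then $W_n$ is the minimal $n$-period loss. The discounted waiting losses of a buyer add up to at most his score, so (C3) shows that $W_n$ increases to a finite limit $W_\infty$.

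Suppose that $W_n$ is submodular and satisfies (ii) and (iii). The map $\zeta\mapsto D\zeta+a$ commutes with $\vee$ and $\wedge$, and the integral in (7) satisfies the submodular inequality with equality. Hence $\Psi_n$ is submodular. It is also nondecreasing in $\zeta$ for fixed $\sigma$.

Take two pairs $(\xi_j,\sigma'_j)$, $j=1,2$, at which $G_n$ is finite. They lead to the states $\eta_j=(\sigma'_j,\zeta_j\vee K'_j)$. The join of the two pairs leads exactly to $\eta_1\vee\eta_2$. Their meet leads to a state with the same $\sigma$-part as $\eta_1\wedge\eta_2$ and a weakly smaller $\zeta$-part, because
$$(\zeta_1\wedge\zeta_2)\vee(K_1'\wedge K_2')\le(\zeta_1\vee K'_1)\wedge(\zeta_2\vee K'_2).$$
The two properties of $\Psi_n$, together with (C1), show that $G_n$ is submodular. Choosing each $\sigma'_j$ to be a minimizer at $\xi_j$ shows that $W_{n+1}$ is submodular.

Property (ii) passes to $W_{n+1}$ because $C_\omega$ does not involve $\zeta$. Property (iii) passes because taking the maximum with $K'$ does not increase $\int|\zeta-\tilde\zeta|$, the map $D$ multiplies this distance by $\beta$, and $(1-\delta)+\alpha\beta=1$.

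At a given state, the minimizers of every $G_n$ lie in the finite set where $C_\omega\le W_\infty$. Monotone convergence therefore shows that $W_\infty$ solves (6)–(7), and (i)–(iii) pass to the limit. Iterating (6) and dropping the nonnegative terminal term shows that a policy of minimizers has loss at most $W_\infty$. Every policy has loss at least $W_n$ for all $n$. Hence $W=W_\infty$. ∎

**Lemma 3.** *The minimizers in (6) have a least element $\sigma^*(\omega,\xi)$. It is nondecreasing in $\xi$, and $\sigma^*(\omega,\xi+1)=\sigma^*(\omega,\xi)+1$.*

*Proof.* Suppress $\omega$. Let $\xi\le\tilde\xi$, and let $p$ and $q$ be minimizers at $\xi$ and $\tilde\xi$. By Lemma 2,
$$G(\xi,p\wedge q)+G(\tilde\xi,p\vee q)\le G(\xi,p)+G(\tilde\xi,q).$$
So $p\wedge q$ is a minimizer at $\xi$. Taking $\tilde\xi=\xi$ shows that the finite set of minimizers has a least element. Taking $p=\sigma^*(\xi)$ gives $p\le p\wedge q\le q$, which is monotonicity. The last claim follows from (C2). ∎

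The rule $\sigma^*$ is measurable, since decisions are countable, and it depends on $\xi$ only through $(x,B)$ once expressed in terms of $(k,y)$. By Lemma 2 it is optimal. We now show that it is the policy of Theorem 1.

Let $\bar G(\xi,K')$ be the minimum of $G$ over the other coordinates of $\sigma'$. It is submodular, by the argument used for $W_{n+1}$, and invariant under a common shift of the labels. Applying submodularity to $(\xi,K'+1)$ and $(\xi+1,K')$ gives
$$2\bar G(\xi,K')\le\bar G(\xi,K'+1)+\bar G(\xi,K'-1).$$
Thus $\Lambda(\omega,x-ke_0,B^k)=\bar G(\xi,K+k)$ is convex in $k$. Since $\sigma^*$ selects its least minimizer, the $k$th unit is released exactly when
$$\Lambda(\omega,x-ke_0,B^k)<\Lambda\big(\omega,x-(k-1)e_0,B^k\cup\{b_k\}\big).$$
By Lemma 2(ii)–(iii), the right side is continuous in $b_k$ and increases at rate at least $1-\delta$. The inequality is therefore the threshold test of Step 1. Step 2 holds because $\sigma^*$ is the least minimizer.

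Finally, each change in (a)–(c) leaves $K$ fixed and produces a state $\tilde\xi$ with $\xi\le\tilde\xi\le\xi+1$. By Lemma 3, $K'$ and $S'_L$ each rise by zero or one. The label $S_L$ is unchanged in (a) and (c), and it rises by one in (b). Since $k=K'-K$ and $y=S'_L-S_L$, the three claims follow. ∎

### 2.2. Analysis of the Auction Mechanism

The next lemma is the key step. It compares two runs that may differ in their orders and in their awards to other buyers.

**Lemma 4.** *Fix the market states, the lottery numbers and the rivals' bids. If $s\le u$ and $\varphi(\tilde w)\le\beta^{u-s}\varphi(w)$, then $\tau(s,w)\le\tau(u,\tilde w)$.*

*Proof.* In run 1 the buyer bids $(s,w)$. In run 2, marked by tildes, he bids $(u,\tilde w)$. Suppose that run 2 fills his bid in period $T$, while run 1 has not filled it by the end of $T$.

His score in period $T$ of run 2 is positive. So his score in run 1 is positive throughout periods $s,\dots,T$, and $\beta>0$ unless $s=T$. The runs agree before period $s$. Label them so that $K_s=\tilde K_s=0$, and let $\xi_t,\tilde\xi_t$ be the states after the bids of period $t$ are entered. Each run evolves by
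$$\sigma_{t+1}=\sigma^*(\omega_t,\xi_t),\qquad \zeta_{t+1}=D(\zeta_t\vee K_{t+1})+(\text{new scores}). \tag{8}$$

We claim that $\tilde\xi_t\le\xi_t$ for $s\le t\le T$. At $t=s$ this holds because the buyer's score in run 2 is absent or weakly lower. Suppose that it holds through period $t<T$. Lemma 3 gives $\tilde\sigma_{t+1}\le\sigma_{t+1}$. If $t+1\ne u$, both runs receive the same new scores, and (8) gives $\tilde\zeta_{t+1}\le\zeta_{t+1}$. If $t+1=u$, the same reasoning applies at every level $\theta\ge\varphi(\tilde w)$.

It remains to treat $t+1=u$ and $\theta<\varphi(\tilde w)$, where the late bid adds one to $\tilde\zeta_u(\theta)$. Put $\theta_j=\theta/\beta^{u-j}$ for $s\le j\le u$. Then $\theta_j<\beta^{j-s}\varphi(w)$, which is the buyer's score in period $j$ of run 1. In particular,
$$\tilde\zeta_s(\theta_s)=\zeta_s(\theta_s)-1.$$
For $s\le j<u$, his bid is still unfilled after period $j$ of run 1, so
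$$\zeta_j(\theta_j)\ge K_{j+1}+1\ge\tilde K_{j+1}+1.$$
Consequently, if $\tilde\zeta_j(\theta_j)\le\zeta_j(\theta_j)-1$, then
$$\tilde\zeta_j(\theta_j)\vee\tilde K_{j+1}\le\zeta_j(\theta_j)-1=\big(\zeta_j(\theta_j)\vee K_{j+1}\big)-1.$$
The rivals add the same amount to both runs. By (8), a gap of at least one therefore persists at the levels $\theta_j$ until the late bid is entered in period $u$. That bid reduces the gap by one, so $\tilde\zeta_u(\theta)\le\zeta_u(\theta)$. This proves the claim. One more application of Lemma 3 gives
$$\tilde K_{T+1}\le K_{T+1}. \tag{9}$$

Let $H$ be the set of rivals ranked above the buyer in the book of run 1 in some period from $s$ to $T$. Every unit released in those periods of run 1 goes to a member of $H$, so $K_{T+1}\le|H|$.

In run 2 the buyer's score is no higher and his bid is no earlier. Aging preserves the ranking of positive scores. Hence every member of $H$ still in the book of run 2 in period $T$ ranks above him. All of $H$, and the buyer himself, are thus served in periods $s,\dots,T$ of run 2. This gives $\tilde K_{T+1}\ge|H|+1$, contradicting (9). ∎

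*Proof of Theorem 2.* (a) Consider a buyer who arrives in period $s$ with value $v$ and bids $(u,w)$, where $u\ge s$. Write $\tau=\tau(u,w)$. Since $\delta^{\tau-s}=(1-\delta)\sum_{t\ge\tau}\delta^{t-s}$, his payoff is
$$(1-\delta)\sum_{t\ge\tau}\alpha^{t-s}\beta^{t-u}\big[\beta^{u-s}v-m_t(u)\big]. \tag{10}$$
By Lemma 4, $\tau(s,\cdot)$ is nonincreasing. A truthful bid on arrival therefore yields
$$(1-\delta)\sum_{t\ge s}\delta^{t-s}\big(v-m_t(s)\big)^+\ge0. \tag{11}$$
To show that (10) is at most (11), it suffices to prove, for each $t\ge u$, that
$$\big(\beta^{u-s}v-m_t(u)\big)^+\le\beta^{u-s}\big(v-m_t(s)\big)^+. \tag{12}$$

Suppose that the left side is positive. Take any $w'\le v$ with $\beta^{u-s}w'>m_t(u)$. The bid $(u,\beta^{u-s}w')$ is filled by period $t$. Assumption 1 gives $\varphi(\beta^{u-s}w')\le\beta^{u-s}\varphi(w')$, so by Lemma 4 the bid $(s,w')$ is also filled by period $t$. Taking the infimum over $w'$ gives $\beta^{u-s}m_t(s)\le m_t(u)$, which proves (12).

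(b) With truthful bids the firm follows the policy of Theorem 1, whose virtual profit is $\Pi^*$. By (11), $U_s(0)=0$. The function $Q_s$ depends on $v$ only through $\varphi(v)$ and vanishes where $\varphi=0$. Hence (2), and with it Lemma 1, holds with equality.

(c) Suppose that the rivals bid truthfully. Given the current market state, future arrivals and market states are independent of the past and of the buyer's actions. By iterated expectations, each of his strategies has the same expected payoff under the two payment rules. So truthful bidding is an equilibrium, with the same revenue. For a truthful winner, $m_t(s)\le v$ whenever $t\ge\tau$. The present value of (5) in period $\tau$ is therefore at most $\beta^{\tau-s}v$. ∎

### 2.3. Proof of Theorem 3

We use the cost transformation and relaxation of Veinott (1965). Put $g(z)=(1-\alpha)cz+h(z)$. Substituting $y_t=x_{t+1}-x_t+k_t$ shows that the virtual profit from initial stock $x_1$ equals $cx_1$ plus
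$$E\sum_t\alpha^{t-1}\Big[\sum_{\text{units released in }t}(b-c)-g(x_{t+1})\Big], \tag{13}$$
where $b$ is the recipient's score, or zero for a discarded unit.

In the *relaxed problem* we maximize (13) while allowing $x_{t+1}$ to be any nonnegative integer. Its operating cost is $c(K'-K)+g(S_0'-K')$ for $K\le K'\le S_0$. This cost satisfies (C1)–(C3), so Lemmas 2 and 3 apply. The optimal value $V$ satisfies
$$V(x,B)=\max_{k\le x}\Big\{\sum_{i\le k}(b_i-c)+\Phi(B^k)\Big\},\qquad \Phi(B)=\max_{z\ge0}\big\{\alpha E\,V(z,\beta B\cup A)-g(z)\big\}. \tag{14}$$

In the relaxed problem an award can be cancelled without changing any later stock level. An extra score can also be ignored. Therefore $0\le V(x,B\cup\{b\})-V(x,B)\le(b-c)^+$, and
$$0\le\Phi(B\cup\{b\})-\Phi(B)\le\alpha(\beta b-c)^+\le\delta(b-c)^+. \tag{15}$$
The $k$th release in (14) thus gains at least $(1-\delta)(b_k-c)$ if $b_k>c$, and exactly $b_k-c\le0$ otherwise. The least optimal $k$ is $\min\{x,n(B)\}$, and
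$$V(x,B)=\sum_{i\le x}(b_i-c)^++\Phi(B^x).$$
Using (15) again, for $x\ge1$,
$$(1-\delta)(b_x-c)^+\le V(x,B)-V(x-1,B)\le(b_x-c)^+. \tag{16}$$

Let $\hat Z(B)$ be the least maximizer defining $\Phi(B)$. By Lemma 3 at zero stock, each additional score raises $\hat Z$ by zero or one. A score with $\beta b\le c$ does not change the maximand. This proves (b) for $\hat Z$.

The increment of the maximand is positive at $\hat Z$, if $\hat Z\ge1$, and nonpositive at $\hat Z+1$. In the inequality defining $Z_\lambda$, the left side is nonincreasing in $z$ and the right side is nondecreasing. So (16) proves (c) for $\hat Z$.

Now suppose that $x\le\hat Z(\emptyset)+n(B)$, and take the least relaxed decision. The leftover stock satisfies
$$(x-n(B))^+\le\hat Z(\emptyset)\le\hat Z(B^k),$$
so the implied order is nonnegative. The next stock is $\hat Z(B^k)\le\hat Z(\emptyset)+n(\beta B^k)$, so the supposed inequality holds again in the next period.

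The relaxed policy is thus feasible forever from such a state, and the two problems have the same value there, apart from the term $cx$. Every optimal decision of the original problem is then optimal in the relaxed one, and the least relaxed decision is optimal in the original one. The two least decisions therefore coincide. Taking $x=0$ gives $Z=\hat Z$, and (a)–(c) follow. ∎

## 3. Extensions to Other Supply Systems

**Proposition 1.** *Replace the supply system of §1.2 by any system satisfying (C1)–(C3), in which $K'-K$ units are released in each period. Then the policy $\sigma^*$ attains $\Pi^*$. Under Assumption 1, Theorem 2 holds for the auction based on $\sigma^*$.*

*Proof.* The reduction in §1.3 uses only the fact that costs do not depend on who is served. Lemmas 2–4 and the proof of Theorem 2 use only (C1)–(C3). ∎

In each example below, all costs and constraints are convex in differences of labels, which gives (C1) and (C2). Property (C3) holds because large orders are costly and the firm can always stop ordering.

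### 3.1. Random Leadtimes

Let the market state specify an index $j(\omega)\in\{1,\dots,L+1\}$. The first $j(\omega)$ pipeline positions are delivered at the end of the period, with the current order counted as position $L+1$. Leadtimes are then random and bounded, and orders do not cross. The pipeline constraints become $S'_l=S_{\max\{l+1,\,j(\omega)\}}$ for $l<L$, where $S_{L+1}$ stands for $S'_L$.

### 3.2. Serial Supply Chains

Let the good pass through several stages before it is sold, with a fixed transit time on each link. Record in $\sigma$ the cumulative shipments on each link, at each lag up to its transit time. Every stock and every shipment is a difference of two labels. We may therefore allow a convex holding cost at every stage, and a convex cost and a capacity on every link.

### 3.3. Perishable Goods and Deadlines

Suppose that units have a fixed shelf life and are issued oldest first. Add the lagged cumulative deliveries to $\sigma$, and require $K'$ to be at least the cumulative number of units whose life has ended by the close of the period.

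Similarly, a selling deadline is a market state in which $K'=S_0$ is required and after which nothing can be ordered. With $\beta=1$ and no ordering at all, this gives the fixed-stock setting of Board and Skrzypacz (2016).

## 4. Comparisons to Two Benchmarks

### 4.1. A Constant Basestock Policy

When buyers can wait, a constant basestock level can forfeit the entire profit.

**Proposition 2.** *In the setting of Theorem 3, let $h(z)=\eta z$, and suppose that the firm starts without stock. If $0<\bar vE[N]\le\eta$ and $\delta\bar v>c+\eta$, then $\Pi^*>0$, while no mechanism that restores a constant stock level in each period earns a positive profit.*

*Proof.* Voluntary participation bounds the revenue by $\bar vE[N]/(1-\alpha)$. A constant level of one or more costs at least $\eta/(1-\alpha)$, and level zero sells nothing.

On the other hand, the firm can order one unit for each new buyer with $\delta\varphi(v)>c+\eta$ and award it in the next period. This has positive virtual profit, because $\varphi$ is continuous and $\varphi(\bar v)=\bar v$. ∎

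### 4.2. A Firm That Observes Arrivals

A firm that observes arrivals can require $u=s$. The proof of Theorem 2 then does not use Assumption 1, so this firm earns $\Pi^*$ for every $F$ and $\beta$.

To model a firm that does not observe arrivals, call a mechanism *anonymous* if a buyer is invisible until he makes contact and all newcomers in a period are treated alike. We consider symmetric equilibria of such mechanisms. The standing-bid auction is anonymous.

**Theorem 4.** *Suppose that Assumption 1 fails for $(F,\beta)$. Then there is a market with this $F$ and $\beta$, zero leadtime, linear costs and stationary Poisson arrivals in which the supremum of the profit over anonymous mechanisms is strictly less than $\Pi^*$.*

The proof is in the appendix. Together with Theorem 2, it shows that private arrival dates cost the firm nothing in every market of §1.2 if and only if Assumption 1 holds.

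## 5. Conclusions

Under convex costs and Assumption 1, a standing-bid auction is optimal for any leadtime, even when buyers choose when to bid. The submodularity that orders the firm's replenishment decisions also ensures that an earlier, stronger bid is never filled later. In the stationary model with zero leadtime and a linear ordering cost, the fixed reserve survives, and waiting bids act on the basestock level.

Our results do not cover fixed ordering costs, privately known decay rates, or the average profit criterion. We have not given a first-price implementation, and we make no claim that the thresholds can be computed efficiently for long leadtimes. The optimal mechanism when Assumption 1 fails also remains open.

## Appendix

*Proof of Theorem 4.* Choose $v_0$ with $\varphi(\beta v_0)>\beta\varphi(v_0)$. Necessarily $0<\beta<1$. Choose $c$ strictly between these two numbers. By continuity there is $w_0\in(0,\beta v_0)$ with $\varphi(w_0)>c$. Put $I=[w_0,\beta v_0]$ and $p=\int_If>0$.

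Let arrivals be Poisson with mean one, let $h(z)=\eta z$, and let the firm start without stock. Since $1-\delta\ge1-\beta$, Theorem 3(c) gives $z^*\ge1$ when $\alpha$ is close to one and $\eta>0$ is small. Fix such $\alpha$ and $\eta$.

With Poisson arrivals, the rivals of a given buyer have the same law whatever his own arrival date. In an anonymous mechanism, a period-1 buyer with value $v_0$ can stay away for one period and then act as a period-2 buyer with value $\beta v_0$. Hence
$$U_1(v_0)\ge\alpha\,U_2(\beta v_0). \tag{17}$$

Suppose that a sequence of anonymous mechanisms has profits $\Pi^*-\varepsilon$ with $\varepsilon\to0$. By Lemma 1, $U_1(0)\le\varepsilon$, and the induced control policy is within $\varepsilon$ of optimal. It is also within $\varepsilon$ of optimal in the relaxed problem of §2.3, because the two problems have the same value at zero stock. We show that the left side of (17) tends to zero and the right side does not.

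A period-1 buyer with value at most $v_0$ cannot be served before period 2. When he is served, his score is at most $\beta\varphi(v_0)<c$. Cancelling all such awards in the relaxed problem gains at least
$$\big(c-\beta\varphi(v_0)\big)\int_0^{v_0}Q_1f .$$
This gain is at most $\varepsilon$. Since $f>0$ on $(0,\bar v)$ and $0\le Q_1\le1$, we get $\int_0^{v_0}Q_1\to0$. By (1), $U_1(v_0)\to0$.

For the right side, note that a policy loses at least $\alpha^{t-1}q\kappa$ if, with probability $q$, its period-$t$ decision falls short of the maximum in (14) by at least $\kappa$. We apply this twice.

First, when $N_1=0$, ordering nothing in period 1 falls short by a fixed positive amount, because the least optimal level is $z^*\ge1$. So the probability that $N_1=0$ and period 2 begins with stock tends to $e^{-1}$.

Second, suppose that this event occurs and exactly one buyer arrives in period 2, with value in $I$. By (15), failing to serve him at once falls short by at least $(1-\delta)(\varphi(w_0)-c)>0$. So the probability that all of this happens and he is served in period 2 tends to $e^{-2}p$.

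That probability is at most $\int_IQ_2f$. Since $f$ is bounded on $I$, (1) gives
$$\liminf U_2(\beta v_0)\ \ge\ \liminf\int_IQ_2\ \ge\ \frac{e^{-2}p}{\max_If}>0.$$
This contradicts (17). ∎

## References

Board, S., A. Skrzypacz. 2016. Revenue management with forward-looking buyers. *J. Political Econom.* 124 1046–1087.

Che, Y.-K., A. B. Choi. 2025. Optimal auction design for dynamic stochastic environments: Myerson meets Naor. arXiv:2505.22862.

Chen, Y., C. Shi. 2019. Joint pricing and inventory management with strategic customers. *Oper. Res.* 67 1610–1627.

Correa, J., A. Cristi, L. Vargas Koch. 2024. The simplicity of optimal dynamic mechanisms. arXiv:2410.11738.

Gershkov, A., B. Moldovanu, P. Strack. 2018. Revenue-maximizing mechanisms with strategic customers and unknown, Markovian demand. *Management Sci.* 64 2031–2046.

Hajiaghayi, M. T., R. Kleinberg, M. Mahdian, D. C. Parkes. 2005. Online auctions with re-usable goods. *Proc. 6th ACM Conf. Electronic Commerce*.

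Huh, W. T., G. Janakiraman. 2008. Inventory management with auctions and other sales channels: Optimality of (s, S) policies. *Management Sci.* 54 139–150.

Lariviere, M. A. 2006. A note on probability distributions with increasing generalized failure rates. *Oper. Res.* 54 602–604.

Li, Q., P. Yu. 2014. Multimodularity and its applications in three stochastic dynamic inventory problems. *Manufacturing Service Oper. Management* 16 455–463.

Mierendorff, K. 2016. Optimal dynamic mechanism design with deadlines. *J. Econom. Theory* 161 190–222.

Muharremoglu, A., J. N. Tsitsiklis. 2008. A single-unit decomposition approach to multiechelon inventory systems. *Oper. Res.* 56 1089–1103.

Myerson, R. B. 1981. Optimal auction design. *Math. Oper. Res.* 6 58–73.

Pai, M. M., R. Vohra. 2013. Optimal dynamic auctions and simple index rules. *Math. Oper. Res.* 38 682–697.

Parkes, D. C., Q. Duong. 2007. An ironing-based approach to adaptive online mechanism design in single-valued domains. *Proc. 22nd AAAI Conf. Artificial Intelligence*.

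Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* 26 305–321.

van Ryzin, G., G. Vulcano. 2004. Optimal auctioning and ordering in an infinite horizon inventory-pricing system. *Oper. Res.* 52 346–367.

Veinott, A. F. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Sci.* 12 206–222.

Vulcano, G., G. van Ryzin, C. Maglaras. 2002. Optimal dynamic auctions for revenue management. *Management Sci.* 48 1388–1407.

Zipkin, P. 2008. On the structure of lost-sales inventory models. *Oper. Res.* 56 937–944.
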